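# Average rank under top-$k$-strategy-proofness: a logarithmic trade-off in uniformly random markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ agents owns one indivisible object and has an unrestricted strict preference over all objects. A probabilistic assignment rule is *SD-top-$k$-strategy-proof* if, for every $j\le k$, no misreport raises an agent's probability of receiving one of her $j$ best objects. The case $k=1$ is the condition of Donthu et al. (2025), and $k=n$ is SD-strategy-proofness. We ask what each depth $k$ costs in welfare.

Let preferences be independent, uniformly random and truthfully reported. We show that the smallest expected average rank among efficient, individually rational and SD-top-$k$-strategy-proof rules is $\ln k$, up to an additive error of at most $\ln\ln n+O(1)$, for every $k$. For $k$ up to a constant times $n/\ln n$, an explicit deterministic rule achieves at most $\ln k+O(1)$. Thus every fixed depth permits a bounded average rank, whereas Top Trading Cycles (TTC) gives about $\ln n$. The lower bound comes from an approximate characterization: in expectation, every such rule agrees with TTC on all but a fraction $3\ln n/k$ of the agents.

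MSC Subject Classification: 91B03, 91B68, 60C05

## 1 Introduction

### 1.1 Description and motivation of the problem

In the reallocation problem of Shapley and Scarf (1974), efficiency, individual rationality and strategy-proofness leave only the TTC rule (Ma, 1994). This has a welfare cost. Under uniformly random preferences, the average agent receives roughly her $(\ln n)$-th choice from TTC (Knuth, 1996), although assignments with bounded average rank exist (Parviainen, 2004; Nikzad, 2022).

Donthu et al. (2025) argue that agents need not attend to every upper contour set. They propose *SD-top-strategy-proofness*, which protects only the first one. This suggests a scale of conditions, in which the first $k$ upper contour sets are protected. We call $k$ the *depth*. How does the best attainable welfare depend on the depth?

According to the theorems stated by Donthu et al. (2025), depth one already forces TTC, so there should be no dependence at all. Those statements do not hold for $n\ge4$ (Example 1 and Remark 1). We show that the best average rank in fact grows like the logarithm of the depth, up to an error of order $\ln\ln n$.

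### 1.2 Contribution of the paper

We prove four theorems. Theorem 1 gives, for every $k$, a polynomial-time deterministic rule that is Pareto efficient, individually rational and top-$k$-strategy-proof at every profile. In this rule, certain agents who have lost their $k$ best objects keep passing objects along instead of leaving the market.

The other theorems concern uniformly random preferences. Theorem 2 shows that the rule has expected average rank at most $\ln k+C$ whenever $k\le cn/\ln n$, for absolute constants $c$ and $C$. Theorem 3 shows that no efficient and individually rational probabilistic rule of depth $k$ does better than $\ln k-\ln\ln n-4$. It also shows that all such rules agree with TTC for almost all agents once $k/\ln n\to\infty$.

Theorem 4 combines the two bounds. For example, at depth $n^\alpha$ with $0<\alpha\le 1$, the optimal average rank is $(\alpha+o(1))\ln n$. The results hold under each of the four efficiency notions studied by Donthu et al. (2025).

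### 1.3 Related literature

Ekici (2024) weakens Pareto efficiency in Ma's theorem to pair efficiency. Goel and Tamura (2026) identify the domains on which both characterizations hold, and Ekici and Yenmez (2026) replace efficiency by a rationality condition for pairs. All three papers keep full strategy-proofness. Our Lemma 2 adapts the cycle-by-cycle arguments of Donthu et al. (2025) and Goel and Tamura (2026).

Frieze and Pittel (1995) and Knuth (1996) analyze TTC in random markets. Ortega and Klein (2023) interpret its gap from the rank-minimizing assignment as the cost of strategy-proofness. Troyan (2022) studies the non-obvious manipulability of rank minimization, and Mennle and Seuken (2021) introduce a different scale of incentive conditions, based on utility ratios. These last three papers do not have endowments. We know of no earlier result on the optimal average rank as a function of the depth.

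The first stage of our rule is a variant of the trading algorithms for weak preferences of Alcalde-Unzu and Molis (2011) and Jaramillo and Manjunath (2012). Provisional holdings and the departure of closed groups come from those papers. Our counters behave like the distance labels of Goldberg and Tarjan (1988).

The analysis uses the coupon-collector method of Wilson (1972) and an inequality of Dyer et al. (1986). That a small surplus of objects improves ranks is familiar from unbalanced markets (Ashlagi et al., 2017). Our rule creates such a surplus inside a balanced market.

Section 2 sets up the model and Section 3 defines the rule. Section 4 states the welfare results, and Section 5 lists open questions. The proofs are in the Appendix.

## 2 Preliminaries

The agents are $N=\{1,\dots,n\}$, with $n\ge3$, and the objects are $X=\{x_1,\dots,x_n\}$. Agent $i$ is endowed with $x_i$. Her preference $P_i$ may be any linear order on $X$, and $P_i\equiv xy\cdots$ means that $x$ is first and $y$ is second.

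We write $r_i(x)$ for the rank of $x$ in $P_i$, with rank $1$ the best. Agent $i$ *accepts* the objects in $A_i=\{x: r_i(x)\le r_i(x_i)\}$.

### 2.1 Probabilistic assignment rules and their properties

A *probabilistic assignment rule* (PAR) $\varphi$ maps each profile $P_N$ to a bi-stochastic matrix $(\varphi_{ix}(P_N))$. It is *SD-individually rational* if $\varphi_{ix}(P_N)=0$ whenever $x\notin A_i$.

The rule is *SD-Pareto efficient* if, at each profile, no other bi-stochastic matrix gives every agent a weakly stochastically dominant lottery. It is *ex post pair efficient* if each outcome is a mixture of deterministic assignments in which no two agents both gain from a swap. The other two notions in Donthu et al. (2025), SD-pair efficiency and ex post Pareto efficiency, lie between these. A Pareto efficient deterministic rule satisfies all four.

**Definition 1** (SD-top-$k$-strategy-proofness). Let $1\le k\le n$. A PAR $\varphi$ is *SD-top-$k$-strategy-proof* if for all $P_N$, $i$, $P_i'$ and $j\le k$,
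$$\sum_{x:\,r_i(x)\le j}\varphi_{ix}(P_N)\ \ge \sum_{x:\,r_i(x)\le j}\varphi_{ix}(P_i',P_{-i}),$$
where the ranks refer to $P_i$.

### 2.2 Welfare in random markets

In all probabilistic statements, the preferences are independent and uniformly distributed.

**Definition 2.** Let $t_i$ be the object that TTC gives agent $i$ at $P_N$. The *expected average rank* of $\varphi$ and its *distance from TTC* are
$$R(\varphi)=\frac1n\,\mathbb E\sum_{i,x}\varphi_{ix}(P_N)\,r_i(x),\qquad 
\Delta(\varphi)=\frac1n\,\mathbb E\sum_i\bigl(1-\varphi_{it_i}(P_N)\bigr).$$

## 3 Top Trading Cycles with waiting

Recall that TTC proceeds in rounds. In each round, every remaining agent points to her best remaining object and every object points to its owner. The members of all cycles leave with the objects they point to.

Fix $k$. Call agent $i$ *flexible* if $|A_i|>\max\{k,9n/10\}$. Let $K_i$ be the set of her $k$ best objects if she is flexible, and let $K_i=A_i$ otherwise. The rule $f^k$ has two stages.

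**Stage 1.** Each remaining agent holds one object, initially her endowment. The set of remaining objects is $Y$. Each remaining object has a counter, initially zero, and points to its holder. The agents point as follows.

- Agent $i$ is *active* if $K_i\cap Y\neq\emptyset$. She then points to her best object in $Y$.
- Otherwise she is *waiting*. She then points to the object in $A_i\cap Y$ with the smallest counter, with ties broken by the smallest index.

A nonempty set $B$ of waiting agents is *closed* if every remaining object accepted by a member of $B$ is held by a member of $B$. There are two kinds of moves.

1. *Trade.* Choose a cycle and give each member the object she points to. The active members leave with these objects and are said to be *served*. The waiting members stay, and the counters of their new holdings increase by one.
2. *Closing.* Choose a closed set and remove its members and their holdings.

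Every agent always holds an object that she accepts, so the pointers are well defined. A *run* is a sequence of moves from the initial state.

**Lemma 1.** *Some run of at most $n^2+n$ moves empties the market. All runs that empty the market serve the same agents with the same objects.*

**Stage 2.** Let $L$ be the set of agents who were not served, and let $Y^*$ be the set of objects not given to served agents. Among the individually rational assignments of $Y^*$ to $L$, choose one with the smallest sum of ranks, breaking ties in a fixed way. The holdings at the closings show that an individually rational assignment exists.

**Theorem 1.** *For all $1\le k\le n$, the deterministic rule $f^k$ is SD-Pareto efficient, SD-individually rational and SD-top-$k$-strategy-proof. It can be computed in polynomial time.*

**Example 1.** Let $n\ge4$ and $k\le n-3$. Agents $4,\dots,n$ rank their endowments first, and
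$$P_1\equiv x_4\cdots x_n\,x_2x_3x_1,\qquad P_2\equiv x_1\cdots,\qquad P_3\equiv x_2\cdots .$$
TTC gives agents $1,2,3$ the objects $x_2,x_1,x_3$.

Under $f^k$, agents $4,\dots,n$ leave and agent 1 waits. She trades first with herself, then with agent 2, and then with agent 3. Agents $1,2,3$ receive $x_3,x_1,x_2$. $\square$

**Remark 1.** With $k=1$, the example shows that Theorems 1–4 of Donthu et al. (2025) fail on the unrestricted domain for $n\ge4$. Their proofs apply an induction hypothesis to the market left after one cycle is removed. Top-strategy-proofness does not pass to that market, because an agent's best remaining object need not be her best object. Under full SD-strategy-proofness, their conclusion holds on this domain (take $k=n$ in Lemma 2).

## 4 Results in uniformly random markets

### 4.1 An upper bound

**Theorem 2.** *There are absolute constants $c,C>0$ such that*
$$R(f^k)\le \ln k+C\qquad\text{whenever } 1\le k\le cn/\ln n .$$

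An agent who chooses among $s$ objects gets a rank of about $n/s$. Under TTC, $s$ falls all the way to one. Under $f^k$, at least of order $n/k$ agents wait, and their holdings stay available to everyone else. This cuts the harmonic sum off at $\ln k$. Stage 2 then adds only a constant to the average rank.

**Remark 2.** An agent who can gain from any misreport under $f^k$ must receive a rank greater than $k$. In the range of Theorem 2, the expected fraction of such agents is therefore at most $(\ln k+C)/k$.

### 4.2 A lower bound for all rules

**Theorem 3.** *Let $\varphi$ be an ex post pair efficient, SD-individually rational and SD-top-$k$-strategy-proof PAR. Then*
$$\Delta(\varphi)\le\frac{3\ln n}{k}\qquad\text{and}\qquad R(\varphi)\ge \ln k-\ln\ln n-4 .$$

### 4.3 The trade-off

Fix any of the four efficiency notions. Let $\Phi_{n,k}$ be the set of efficient, SD-individually rational and SD-top-$k$-strategy-proof PARs, and let $\rho(n,k)=\inf_{\varphi\in\Phi_{n,k}}R(\varphi)$.

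**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $n\ge3$ and $1\le k\le n$,*
$$|\rho(n,k)-\ln k|\le\ln\ln n+C .$$
*If $k\le cn/\ln n$, then moreover*
$$\rho(n,k)\le\ln k+C\qquad\text{and}\qquad \frac ck\le\sup_{\varphi\in\Phi_{n,k}}\Delta(\varphi)\le\frac{3\ln n}k .$$

So no fixed depth characterizes TTC even approximately, while any depth growing faster than $\ln n$ does.

## 5 Future directions

We have not determined whether the term $\ln\ln n$ is necessary. In particular, the order of $\rho(n,k)$ is open when $k\to\infty$ with $k=O(\ln n)$. We also do not know whether a rule of such a depth can differ from TTC for a constant fraction of the agents. Finally, Theorem 1 needs no distributional assumption, so one may ask how $f^k$ performs under correlated preferences.

## Appendix A. Proofs of Lemma 1 and Theorem 1

The set $Y$ only shrinks and the counters only grow. Hence a waiting agent stays waiting, and every remaining agent who has traded is waiting. Also, a pointer is unchanged by a move that involves neither the agent nor the object she points to.

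**Proof of Lemma 1.** *Termination.* Let $h_i$ be the holding of agent $i$, and let $\lambda$ denote the counters. At all times,
$$\lambda(h_i)\le\lambda(z)+1\qquad\text{for all } z\in A_i\cap Y. \tag{1}$$
Indeed, $\lambda(h_i)=0$ if $i$ has never traded. Otherwise $h_i$ had the smallest counter in $A_i\cap Y$ just before she last received it.

Call a run *prompt* if it trades only when no closed set consists entirely of agents who have already traded. Consider such a state. Starting from any agent, repeatedly pass from an agent to the holders of the objects she accepts. One must reach an agent who has never traded, since otherwise the agents reached would form a closed set. By (1), all counters are then at most $n-1$.

In a prompt run, each counter is therefore raised at most $n$ times. Every move raises a counter or removes an agent, so the run has at most $n^2+n$ moves. A nonempty market always has a cycle. Hence a run that gives priority to closings empties the market.

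*Uniqueness.* Let a state record the remaining agents, their holdings, the counters of the remaining objects, and the assignments of the served agents. Consider two distinct moves available in the same state.

- If they involve disjoint sets of agents, each remains available after the other, and they commute. This covers any two distinct trades.
- If they are closings of $B$ and $B'$, then $B'\setminus B$ is empty or closed after $B$ is removed, and symmetrically. Both orders lead to the removal of $B\cup B'$.
- If a cycle meets a closed set $B$, it lies inside $B$, so the trade only permutes holdings within $B$. Closing $B$ after the trade gives the same state as closing it at once.

In each case, the two resulting states lead to a common state in at most one move each. By induction on their lengths, any two runs can be extended to a common state. A run that empties the market cannot be extended, so all such runs end in the same state. $\blacksquare$

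**Proof of Theorem 1.** Individual rationality holds by construction. The running time follows from Lemma 1, since Stage 2 is a minimum-cost matching problem.

*Efficiency.* Suppose every agent weakly prefers the deterministic assignment $g$ to $f^k(P_N)$. Then $g$ is individually rational. We show by induction along a run that $g$ assigns the removed objects to the removed agents, and agrees with $f^k(P_N)$ on the served agents.

An agent served in a trade receives her best remaining object, so $g$ must give her that object. The members of a closed set accept no remaining objects except their holdings, so $g$ distributes these holdings among them. This completes the induction.

Thus $g$ assigns $Y^*$ to $L$. Since Stage 2 minimizes the sum of ranks, $g=f^k(P_N)$.

*Incentives.* Fix $i$ and $P_{-i}$. Perform moves that do not involve $i$, giving priority to closings, until none is left. This run does not depend on the report of $i$. It is prompt, because $i$ never trades, and so it is finite. Let $Z$ be the set of objects remaining at its end, and note that $x_i\in Z$. By Lemma 1, the outcome under any report of $i$ can be computed by continuing this run.

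First, agent $i$ receives an object of $Z$ whatever she reports. This is clear if she is served. Otherwise, let $L_0$ and $Y_0$ be the agents and objects removed by closings in the run above. Then $|L_0|=|Y_0|$ and $Y^*\subseteq Y_0\cup Z$. No member of $L_0$ accepts an object of $Z$, so Stage 2 gives all of $Y_0$ to $L_0$. Hence $i$ receives an object of $Z$.

Second, suppose that $i$ is truthful and that her best object $y$ in $Z$ has rank at most $k$. Since $x_i\in Z$, we have $y\in K_i$. So she is active and points to $y$. No cycle avoids $i$, so the pointers lead from $y$ back to her, and she is served with $y$.

Consequently, for each $j\le k$, either truth-telling gives her one of her $j$ best objects or no report does. $\blacksquare$

## Appendix B. Proof of Theorem 2

Put
$$m=\Bigl\lfloor \frac n{20k}\Bigr\rfloor,\qquad v_0=\Bigl\lceil \frac m{200}\Bigr\rceil .$$
By taking $c$ small, we may assume that $n$ and $v_0/\ln n$ exceed any prescribed absolute constants. *With high probability* means with failure probability $O(1/n)$. All implicit constants are absolute.

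### B.1 Revealing the preferences along a run

We generate the profile from three independent sources:

- independent uniform $a_1,\dots,a_n\in\{1,\dots,n\}$, where $a_i$ will be the rank of $x_i$ in $P_i$;
- a sequence $\omega_1,\omega_2,\dots$ of independent uniform objects;
- independent uniform orderings $\pi_1,\dots,\pi_n$ of $X$.

Each agent has a *list*, an initial segment of her preference, which is empty at first. To *consult* agent $i$, repeat the following two operations as long as her list contains no remaining object and she has not been declared waiting.

1. If the list has exactly $k$ entries, check whether $a_i>9n/10$. If so, declare her waiting and reveal $a_i$. If she is the $j$-th agent so declared, rank her unlisted objects other than $x_i$ according to $\pi_j$.
2. If she has not been declared waiting, let $r$ be the next position of her list and test whether $a_i=r$. If so, append $x_i$. Otherwise *draw* unused terms of $\omega$ until one is neither $x_i$ nor already listed, and append it.

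After a consultation, the agent's pointer is known.

We maintain a path $y_1,\dots,y_q$ of distinct remaining objects, in which the holder of each object except the last points to the next. A step is as follows.

If some set of declared agents is closed, close it and stop. Otherwise, start the path at the remaining object of smallest index if the path is empty, and consult the holder of $y_q$. If she points outside the path, append that object. If she points to $y_s$, trade along the cycle and cut the path back to $y_1,\dots,y_{s-1}$.

An object is *unseen* until it has been drawn. Let $\tau_v$ be the least number of terms of $\omega$ that leaves exactly $v$ objects unseen, and let $V_v$ be the set of those objects. "Time $\tau_v$" is the moment when that term has been drawn and, if appropriate, listed. We also stop at time $\tau_{v_0}$, or if the market becomes empty.

After stopping, complete the preferences at random. By the principle of deferred decisions, the profile is uniform. The moves made form a prompt run for this profile, so the procedure does stop.

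Call it an *exception* when an agent draws her own endowment or appends it to her list. Let $b$ be the total number of exceptions. Let $Q_j$ be the set of the first $\lceil0.85n\rceil$ objects in $\pi_j$. Since $k+\lceil0.85n\rceil\le 9n/10$, the $j$-th declared agent accepts all of $Q_j$.

**Claim 1.** *With high probability, $b+1\le v_0/100$, and for every $v\in\{v_0,\dots,n\}$:*

*(i) $|V_v\setminus Q_j|\le v/5$ for all $j$;*

*(ii) each object is missing from at most $v/5$ of the sets $Q_1,\dots,Q_v$.*

*Proof.* With high probability, $\tau_{v_0}\le3n\ln n$. Up to that many draws there are $O(n\ln n)$ tests of the form $a_i=r$, and only $O(\ln n)$ lists pass position $n/2$.

Given the past, a draw equals the drawer's endowment with probability $1/n$. A test with $r\le n/2$ succeeds with probability at most $3/n$, because at least $0.4n$ equally likely values of $a_i$ remain. By the Chernoff bound, $b=O(\ln n)$ with high probability.

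The sets $Q_j$ are independent of each other and of $\omega$. The counts in (i) and (ii) are thus hypergeometric and binomial, respectively, with mean at most $0.15v$. By Hoeffding's inequality, each exceeds $v/5$ with probability at most $e^{-v/200}$. There are at most $2n^2$ counts, so a union bound finishes the proof. $\square$

### B.2 The waiting agents keep many objects unseen

At any moment before the closing, let $V$ be the set of unseen objects and let $v=|V|$. The remaining agents are of three kinds: $u$ agents not yet consulted, $\ell$ declared agents, and $p$ others, whom we call *pending*. Thus $|Y|=u+\ell+p$.

**Claim 2.** *At every such moment,*
$$|V\setminus Y|\le b,\qquad p-1\le|Y\setminus V|\le p+b, \tag{2}$$
*and consequently*
$$v-b-1\le u+\ell\le v+b. \tag{3}$$

*Proof.* A removed object was on the list of the agent served with it. If it is unseen, it was her endowment. This gives the first inequality.

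An agent becomes pending while holding the last object of the path. If her holding leaves the path while she is pending, she is served. Hence all pending agents hold objects on the path. All of them except possibly the last point to the next object on the path, which they have drawn. These objects are distinct, so $p-1\le|Y\setminus V|$.

Finally, suppose a remaining object was drawn by someone other than its initial owner. She listed it, and she is still pending. Each list contains at most one remaining object. Hence $|Y\setminus V|\le p+b$.

Now (3) follows from $|Y|=v-|V\setminus Y|+|Y\setminus V|$. $\square$

**Claim 3.** *With high probability, if time $\tau_{2m}$ is reached, then $|Y|\le5m$ from that time on.*

*Proof.* Suppose first that $p\ge m+2$ throughout the interval from $\tau_{3m}$ to $\tau_{2m}$. Order the pending agents along the path. They join and leave only at its end, so the first $m+2$ stay the same throughout the interval.

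Let $W$ be the set of objects to which the first $m$ of them point. It is determined at time $\tau_{3m}$ and consists of $m$ seen objects. A draw from $W$ during the interval would create a cycle through the $(m+1)$-th pending agent, who would then leave. So $m$ unseen objects must be drawn before any object of $W$. This has probability at most $(3/4)^m=O(1/n)$.

Otherwise $p\le m+1$ at some moment of the interval. At that moment, (2) gives $|Y\setminus V|\le m+1+b$. This quantity grows only when an unseen object is drawn. Hence at time $\tau_{2m}$,
$$|Y|\le 2m+(m+1+b)+m\le5m,$$
using Claim 1. The set $Y$ never grows. $\square$

**Claim 4.** *With high probability, the procedure stops at a closing, with $v>v_0$.*

*Proof.* Consider an agent who is first consulted when $|Y|\le5m$. Nothing about her preference has been revealed. She is declared waiting during this consultation if she is flexible and her $k$ best objects avoid $Y$. Given the past, this has probability at least
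$$\frac1{10}\Bigl(1-\frac{5mk}{n-1}\Bigr)\ge\frac1{20}.$$
By the Chernoff bound, the following holds with high probability: if $\lceil m/2\rceil$ such consultations are completed, the first $\lceil m/2\rceil$ of them produce at least $m/100$ declarations. Assume this, together with Claims 1 and 3.

Suppose time $\tau_m$ is reached with $\ell<m/100$. By (3), we have $u\ge2m-b-1-m/100$ at time $\tau_{2m}$, and $u\le m+b$ at time $\tau_m$. So more than $\lceil m/2\rceil$ agents were first consulted between these times, all with $|Y|\le5m$. This contradicts $\ell<m/100$.

Hence either $v>m$ throughout, or $\ell\ge m/100$ from time $\tau_m$ on. In the second case, (3) gives $v\ge\ell-b>v_0$. So time $\tau_{v_0}$ is never reached. By (2), $|Y|\ge v-b>0$ before the closing, so trades alone do not empty the market. $\square$

Let $G$ be the bipartite graph on $L$ and $Y^*$ in which $i$ is joined to $y$ when $y\in A_i\setminus(K_i\cup\{x_i\})$.

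**Claim 5.** *With high probability, the closing empties the market, and every vertex of $G$ has degree at least $3|L|/4$.*

*Proof.* Assume Claims 1 and 4. Consider the moment just before the closing, and let $B$ be the closed set. By Claim 1(i) and (2), a member of $B$ accepts at least $4v/5-b$ remaining objects. Hence $|B|\ge4v/5-b$.

By (3), $\ell\le v+b$. Claim 1(ii) then shows that each object is unacceptable to at most $v/5+b<|B|$ declared agents. So every remaining object is accepted by a member of $B$, and is therefore held by a member of $B$. It follows that $L=B$, $Y^*=Y$ and $p=0$.

Now (2) gives $|Y^*\setminus V|\le b$ and $|L|\ge v-b$. Also $K_i\cap Y^*=\emptyset$ for $i\in L$, since these agents are waiting. Allowing for the excluded pairs $(i,x_i)$, each vertex of $G$ misses at most $v/5+b+1\le|L|/4$ vertices on the other side. $\square$

On the event of Claims 4 and 5, the rank of each served agent equals the length of her list, and each agent in $L$ has a list of length $k$. Every list entry other than the agent's own endowment uses a draw. The total length of the lists is therefore at most $\tau_{v_0}+n$. Moreover,
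$$\mathbb E\,\tau_{v_0}=\sum_{v=v_0+1}^n\frac nv\le n\ln\frac n{v_0}\le n\ln(8000k).$$
The complementary event contributes at most $n^2\cdot O(1/n)$. Writing $r_i$ for the rank that agent $i$ obtains under $f^k$, we conclude that
$$\mathbb E\Bigl[\sum_{i\notin L}r_i+k|L|\Bigr]\le n\ln k+O(n). \tag{4}$$

### B.3 The cost of Stage 2

We use the following published result.

**Theorem** (Dyer et al., 1986). *Let $z^*$ be the minimum of $\sum_j c_jz_j$ over the nonnegative solutions of a fixed system of $d$ linear equations, where the $c_j$ are independent and uniform on $[0,1]$. If $\hat z$ is any fixed nonnegative solution, then $\mathbb E z^*\le d\max_j\hat z_j$.*

We now set aside the construction of B.1 and condition only on the sets $A_i$ and the ordered sets $K_i$. These determine Stage 1, and hence $L$, $Y^*$ and $G$.

For $i\in L$, the orders on the sets $A_i\setminus(K_i\cup\{x_i\})$ remain independent and uniform. Generate them from independent uniform scores $\eta_{iy}\in[0,1]$, so that the object with the $s$-th smallest score of agent $i$ has rank $k+s$.

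Suppose $G$ has minimum degree at least $3|L|/4$. By Hall's theorem, a subgraph of minimum degree at least $|L|/2$ on the same vertices has a perfect matching. Removing perfect matchings one at a time, we find at least $|L|/4$ edge-disjoint ones. Their average is a fractional perfect matching with entries at most $4/|L|$.

Apply the cited theorem with $d=2|L|$. The minimum over fractional perfect matchings is attained at a perfect matching $\mu$, so
$$\mathbb E\sum_{i\in L}\eta_{i\mu(i)}\le8 .$$

It remains to convert scores into ranks. The $s$-th smallest score of agent $i$ is below $s/(6n)$ with probability at most
$$\binom ns\Bigl(\frac s{6n}\Bigr)^s\le2^{-s}.$$
Let $S_i$ be the largest $s$ for which this happens, or $0$ if there is none. Then $\mathbb ES_i\le\sum_s s2^{-s}=2$, and every edge of $G$ satisfies
$$r_i(y)-k\le6n\,\eta_{iy}+S_i .$$

The matching $\mu$ is individually rational, so the sum of ranks in Stage 2 is no larger than under $\mu$. The conditional expectation of $\sum_{i\in L}(r_i-k)$ is therefore at most $48n+2n$.

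By Claim 5, the degree condition fails with probability $O(1/n)$, and the sum never exceeds $n^2$. Hence $\mathbb E\sum_{i\in L}(r_i-k)\le O(n)$. Adding (4) and dividing by $n$ proves Theorem 2. $\blacksquare$

## Appendix C. Proof of Theorem 3

**Lemma 2.** *Let $k\ge2$, and let $\varphi$ be as in Theorem 3. List the cycles of TTC at $P_N$ in order of removal, and suppose that every member of the first $q$ cycles receives one of her $k$ best objects. Then $\varphi$ gives these agents their TTC objects with probability one, at every profile that agrees with $P_N$ on these agents.*

*Proof.* We use induction on $q$. Relabel so that the $q$-th cycle consists of agents $1,\dots,d$, with agent $i$ receiving $x_{i+1}$. In this proof, $x_{d+1}$ means $x_1$. Fix the reports outside the cycle, with the members of earlier cycles reporting as in $P_N$.

By induction, whatever agents $1,\dots,d$ report, the objects of earlier cycles go to the members of those cycles. These include all objects that agent $i\le d$ truly prefers to $x_{i+1}$. If $d=1$, individual rationality finishes the argument. Let $d\ge2$, and choose preferences $P_i'\equiv x_{i+1}x_i\cdots$.

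*Step 1: the cycle is executed when all its members report $P_i'$.* Let agents $2,\dots,d$ report $P_i'$. We show, for $a=d,d-1,\dots,2$, that agent 1 obtains $x_a$ with probability one by reporting $x_ax_{a+1}\cdots$.

She obtains $x_a$ or $x_{a+1}$ with probability one. For $a=d$ this is individual rationality. For $a<d$ it follows from the previous case and top-2-strategy-proofness.

Decompose the outcome into pair efficient assignments. If one of them gave her $x_{a+1}$, it would give $x_a$ to agent $a$, by individual rationality. Both would then gain from a swap. So she obtains $x_a$.

The case $a=2$ and top-strategy-proofness show that she also obtains $x_2$ by reporting $P_1'$. Individual rationality then gives $x_3$ to agent 2, and so on around the cycle.

*Step 2: return to the true preferences.* Let the members of a subset $T$ of the cycle report $P_i$, and let the other members report $P_i'$. We show by induction on $|T|$ that the cycle is executed. Step 1 covers $T=\emptyset$.

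Each $i\in T$ can secure $x_{i+1}$ by switching to $P_i'$. Since $r_i(x_{i+1})\le k$, she receives an object at least as good with probability one. The better objects go to earlier cycles, so she receives $x_{i+1}$.

Now go around the cycle from a member of $T$. Each agent outside $T$ has lost her endowment to her predecessor, so individual rationality gives her the next object. $\square$

**Proof of Theorem 3.** *The distance from TTC.* Put $s=2n\ln n/k$. The bound is trivial if $s>n$, so assume $s\le n$. Then $k\ge2$.

For each $i$, run TTC in rounds with agent $i$ pointing nowhere. The sets of remaining objects form a decreasing sequence that depends only on $P_{-i}$. Let $Z_i$ be the smallest of these sets with at least $s$ elements. The $k$ best objects of $i$ all avoid $Z_i$ with probability at most $(1-s/n)^k\le n^{-2}$. So, with probability at least $1-1/n$, this happens for no agent.

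Up to the start of the round in which $i$ leaves, the actual run of TTC coincides with the run just described. If that round starts with at least $s$ objects, then all of $Z_i$ is present. On the event above, she therefore receives one of her $k$ best objects.

Lemma 2 now covers all rounds that start with at least $s$ objects, and fewer than $s$ agents remain after them. Thus
$$\Delta(\varphi)\le \frac sn+\frac1n\le\frac{3\ln n}k .$$

*The average rank.* The rank of a uniformly chosen agent has the same distribution under TTC as under serial dictatorship (Knuth, 1996; Abdulkadiroğlu and Sönmez, 1998). It therefore exceeds $j$ with probability
$$\frac1n\sum_{a=0}^{n-1}\binom aj\Big/\binom nj=\frac{n-j}{n(j+1)} .$$
Summing over $0\le j<J$ shows that this rank, truncated at an integer $J\le n$, has mean at least $\ln(J+1)-1$.

At every profile, the expected rank of agent $i$ under $\varphi$ is at least $\min\{r_i(t_i),J\}-J(1-\varphi_{it_i})$. Hence every PAR satisfies
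$$R(\varphi)\ge\ln(J+1)-1-J\,\Delta(\varphi)\qquad\text{for } J=0,1,\dots,n. \tag{5}$$
Taking $J=\lfloor k/\ln n\rfloor$ gives $R(\varphi)\ge\ln k-\ln\ln n-4$. $\blacksquare$

## Appendix D. Proof of Theorem 4

Every rule in $\Phi_{n,k}$ is ex post pair efficient. Theorem 3 therefore gives the lower bound on $\rho(n,k)$ and the upper bound on $\Delta$.

Let $c_0$ and $C_0$ be the constants of Theorem 2. By Theorem 1, $f^k\in\Phi_{n,k}$. Hence $\rho(n,k)\le\ln k+C_0$ when $k\le c_0n/\ln n$.

For larger $k$, use TTC, which equals $f^n$ and also belongs to $\Phi_{n,k}$. By the formula in Appendix C, its expected average rank is at most
$$1+\ln n\le\ln k+\ln\ln n+1+\ln(1/c_0).$$

Finally, let $c=\min\{c_0,e^{-C_0-2}\}$ and $k\le cn/\ln n$. Apply (5) to $f^k$ with $J=\lfloor e^{C_0+2}k\rfloor\le n$. Together with Theorem 2, this gives
$$\ln k+C_0\ \ge\ \ln k+C_0+1-J\,\Delta(f^k).$$
Therefore $\Delta(f^k)\ge1/J\ge c/k$. $\blacksquare$
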